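# Wavelet bases and nearly minimax shrinkage on every weighted graph

Claude

*Autonomous unpublished manuscript*

**Summary.** Wavelet shrinkage is nearly optimal on a regular grid because one orthonormal basis describes a whole range of Besov spaces. We show that the same holds on every finite connected weighted graph, with no assumption on its geometry. Smoothness is measured through the graph Laplacian, up to any fixed order. We construct an orthonormal basis whose coefficients determine the Besov seminorms for all $1\le p,q\le\infty$, up to a power of the logarithm of the number of vertices and of the ratio of the edge weights. Under Gaussian noise of known variance, soft thresholding in this basis is minimax up to a factor of the same kind, simultaneously over these Besov balls and all $\ell^\pi$-losses, $1\le\pi\le\infty$. For $p\le2$ and squared error we find the minimax risk, to the same precision, in terms of the eigenvalues and eigenvectors. When the weight ratio is polynomially bounded, a randomized algorithm computes the transform to any prescribed accuracy in nearly linear time. The exponents of the logarithms are large.

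*Keywords*: Besov space; Graph; Lifting; Minimax risk; Trend filtering; Wavelet shrinkage

## 1. Introduction

### 1.1. Background

Let $V$ be the vertex set of a graph with $n$ vertices. Suppose that we observe

$$y(x)=f(x)+\sigma z(x),\qquad x\in V,\tag{1}$$

where the $z(x)$ are independent standard normal variables and $\sigma$ is known. On a regular grid the theory of wavelet shrinkage (Donoho, 1993; Donoho *et al.*, 1995) rests on three facts.

(a) The transform is orthogonal and fast.

(b) Smoothness can be read from the magnitudes of the coefficients. This includes the spatially uneven smoothness described by Besov spaces with $p<2$.

(c) Consequently one thresholding rule is nearly minimax over all these spaces.

Jansen *et al.* (2009) brought wavelet shrinkage to graphs by lifting one coefficient at a time, and named the lack of supporting theory as the chief drawback of their approach. In their equation (19) they proposed a 'second-generation' Besov norm, built from the coefficients, their scales and the $L_p$-norms of the wavelets. Such a norm depends on the transform. The question is whether some transform makes it agree with a notion of smoothness that belongs to the graph itself. A network need have no dimension, and its volume growth can change abruptly from place to place, so the usual arguments are unavailable.

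### 1.2. Main contributions

Let $L$ be the graph Laplacian, let $\omega$ be the ratio of the largest to the smallest edge weight, and put $\ell=\log(2n\omega)$. Fix an upper limit on the smoothness $s$. Write $\asymp$ for equivalence up to a constant times a power of $\ell$, neither the constant nor the exponent depending on the graph. For every finite connected graph we obtain the following.

(a) There is an orthonormal basis $\psi_k$, with scales $h_k$, such that the coefficients $d_k$ of every $f$ satisfy
$$\|f\|_{s,p,q}\asymp\Big(\sum_{k\ge1}h_k^{-sp}|d_k|^p\|\psi_k\|_p^p\Big)^{1/p},\qquad 1\le p,q\le\infty .$$
The left-hand side is the Besov seminorm defined by $L$. The right-hand side has the form proposed by Jansen *et al.* (2009). See theorem 1.

(b) If $\omega$ is polynomially bounded, the transform can be constructed and applied in nearly linear time (theorem 2).

(c) Soft thresholding is minimax up to logarithmic factors over all the Besov balls, and over the trend filtering classes $\|L^af\|_1\le\rho$ (theorem 3). The comparison is with the best estimator *for the given graph*.

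(d) For $1\le p\le2$, the minimax total squared error over a ball of radius $\rho$ is
$$\asymp\ \sigma^2+\sup_{\lambda,S}\min\{\sigma^2N(\lambda,S),\ \rho^2\lambda^{-s}|S|^{1-2/p}\}.$$
Here $N(\lambda,S)$ is the total squared mass on $S\subset V$ of the eigenvectors with eigenvalue at most $\lambda$ (theorem 4).

The factor in (a) cannot be replaced by a constant (proposition 5).

### 1.3. Other methods and results

Multiscale systems on graphs include diffusion wavelets (Coifman and Maggioni, 2006), Haar bases on trees (Gavish *et al.*, 2010), spectral frames (Hammond *et al.*, 2011) and graph samplets (Elefante *et al.*, 2025). Shuman *et al.* (2013) give a survey. Göbel *et al.* (2018) proved an oracle inequality for thresholding in a spectral frame, which compares it with other rules in the same frame.

The closest analytic result is that of Coulhon *et al.* (2012). They characterized the Besov spaces of a heat semigroup by a redundant frame, assuming volume doubling and a Poincaré inequality. Auscher and Hytönen (2013) constructed orthonormal Hölder wavelets under doubling. We drop these assumptions at the price of logarithmic factors.

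Minimax rates are known for particular geometries. Examples are total variation classes on grids (Sadhanala *et al.*, 2016) and on trees of bounded degree (Padilla *et al.*, 2018), and quadratic Sobolev classes under polynomial growth of the eigenvalues (Kirichenko and van Zanten, 2018). Wang *et al.* (2016) gave upper bounds for graph trend filtering. We know of no published version of (a), (c) or (d) for arbitrary graphs with $p\ne2$.

Our construction starts from the decomposition of a graph into expanders (Kannan *et al.*, 2004; Saranurak and Wang, 2019). The link between small eigenvalues and disjoint sets with small boundary is familiar from higher order Cheeger inequalities (Lee *et al.*, 2014; Li, 2026). We need a form of it in the $\ell^1$ operator norm, and we must then pass from sets to smooth orthogonal projections without losing control in $\ell^1$ or $\ell^\infty$. These are the two main steps, propositions 1 and 3.

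### 1.4. Structure of the paper

Section 2 gives definitions and the results that we quote. Section 3 constructs a Haar-type lifting scheme, and Section 4 rotates it into a smooth basis. Section 5 treats sparsity and computation, and Section 6 treats shrinkage. Section 7 contains examples and Section 8 concludes.

## 2. General discussion of smoothness on a graph

### 2.1. Notation

The graph is connected, with $n\ge2$ vertices, edge set $E$ and weights $w_{xy}>0$. Put

$$Lf(x)=\sum_yw_{xy}\{f(x)-f(y)\},\qquad \mathcal E(f)=f'Lf .$$

Negative powers of $L$ refer to the pseudoinverse. Norms $\|f\|_p$ use counting measure, $\bar f$ is the mean of $f$, and $\delta_x$ is the unit vector at $x$. The indicator $1_S$ also denotes multiplication by that indicator.

For a matrix, $\|X\|_p$ is the operator norm on $\ell^p$, and

$$\|X\|_*=\max(\|X\|_1,\|X'\|_1).$$

This norm is submultiplicative. It dominates every $\|X\|_p$, by interpolation, and it equals $\|X\|_1$ when $X$ is symmetric.

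Fix an integer $m\ge1$. Constants $C$ depend only on $m$. We write $a\lesssim b$ if $a\le C'\ell^cb$, where $c$ depends only on $m$, and $C'$ only on $m$ and the smoothness index $s$. We write $a\asymp b$ if also $b\lesssim a$.

### 2.2. Resolvents and Besov seminorms

The Laplacian smoother $R_t=(I+tL)^{-1}$ is symmetric, with positive entries and unit row sums. For $t\le u$,

$$(I-R_t)R_u=(t/u)R_t(I-R_u),\tag{2}$$

$$R_u=R_t\{(t/u)I+(1-t/u)R_u\},\qquad I-R_t=\{I-(1-t/u)R_t\}(I-R_u).\tag{3}$$

*Definition 1.* For $0<s<2m$ and $1\le p,q\le\infty$, let

$$\|f\|_{s,p,q}=\Big[\int_0^\infty\{t^{-s/2}\|(I-R_t)^mf\|_p\}^q\,\frac{\mathrm dt}t\Big]^{1/q}.$$

Here and below an infinite exponent means a supremum. This is the standard resolvent form of the Besov seminorm of the heat semigroup (Komatsu, 1967). By the spectral theorem, $\|f\|_{1,2,2}^2$ is a constant multiple of $\mathcal E(f)$.

The following entropy bound is of a standard type. It is our substitute for any assumption on volume growth.

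*Lemma 1.* If $g=R_u\delta_x$, then $\mathcal E(\sqrt g)\le\log(n)/(4u)$.

*Proof.* The vector $g$ is a probability vector and $uLg=\delta_x-g$. Hence

$$u(\log g)'Lg=\log g(x)-\sum_y g(y)\log g(y)\le\log n.$$

Now apply $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ on each edge. ∎

### 2.3. Results that we quote

Consider an auxiliary weighted graph $H$ on $V$ with weighted degrees at most 2. Call $A\subset V$ a *$\phi$-expander* if, whenever $A$ is split in two, the edges between the parts have weight at least $\phi$ times the size of the smaller part.

(R1) *Cheeger's inequality* (Lawler and Sokal, 1988; Mohar, 1989). On a $\phi$-expander, the sum of squared deviations of $f$ from its mean is at most $4\phi^{-2}$ times the energy of $f$ on the internal edges.

(R2) *Expander decomposition.* Let $X\subset V$ and $0<\varepsilon<1$, and put $\phi=c_0\varepsilon/\log^3(2n)$ for a small absolute constant $c_0$. Then $X$ has a partition into $\phi$-expanders such that the edges between pieces have total weight at most $\varepsilon|X|$. Existence follows by repeated cutting (Kannan *et al.*, 2004). For polylogarithmic $1/\varepsilon$, theorem 4.1 of Saranurak and Wang (2019) finds such a partition in nearly linear time with high probability. To apply it, delete edges lighter than $\varepsilon/n$ and add loops to make every degree 2.

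(R3) *Sparse Schur complements* (Durfee *et al.* (2017), theorem 2.2). Given a graph Laplacian and a set of vertices, one can find a Laplacian that approximates the Schur complement onto that set within a factor 2 as a quadratic form. The algorithm succeeds with high probability, and its running time and output size are nearly linear.

(R4) *Linear systems* (Spielman and Teng, 2014). For polynomially bounded $t$ and weights, $R_tf$ can be computed with error at most $\epsilon\|f\|_2$ in expected time $|E|\log^{O(1)}(n/\epsilon)$.

Results (R3) and (R4), and the algorithm in (R2), are needed only for running times.

## 3. Lifting for graphs

### 3.1. Cells at a single scale

A *family of cells* is a collection of disjoint non-empty subsets of $V$. It need not cover $V$. Its projection $P$ averages over each cell and gives 0 elsewhere, so $\|P\|_*\le1$. For any matrix $X$,

$$\|XP\|_1=\max_A\|X1_A\|_1/|A|,\tag{4}$$

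where $A$ ranges over the cells. We want every cell to retain a random walk for time $t$. We also want the law of the walk at a somewhat later time, from any starting point, to be nearly constant on cells and small off them.

*Proposition 1.* Let $0<\eta_0<1$. There is a number $W\ge2/\eta_0$, depending only on $n$ and $\eta_0$ and bounded by a fixed polynomial in $\log(2n)/\eta_0$, with the following property. For every $t>0$ there is a family of cells with

$$\|(I-R_t)P\|_1\le\eta_0,\qquad\|(I-P)R_{Wt}\|_1\le\eta_0.\tag{5}$$

*Proof.* The matrix $I-R_t$ is itself a graph Laplacian. Let $H$ be any graph on $V$ whose Laplacian satisfies

$$\tfrac12(I-R_t)\le L_H\le2(I-R_t)\tag{6}$$

as quadratic forms. Then $L_H\le2I$, so the degrees of $H$ are at most 2. Write $\mathcal E_H(f)=f'L_Hf$ and $\partial S=\mathcal E_H(1_S)$. Call $A$ *good* if $\partial A\le\eta_0|A|/4$, and *bad* otherwise. For a good set,

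$$\|(I-R_t)1_A\|_1=2\cdot1_A'(I-R_t)1_A\le\eta_0|A|.$$

So the first part of (5) holds for any family of good cells.

An expander decomposition has few bad pieces, but they may fill an entire region. We therefore decompose again wherever they are dense. Put

$$\nu=1+\log_2n,\qquad\theta=\frac{\eta_0^2}{128\nu},\qquad\varepsilon=\frac{\theta\eta_0}{24},\qquad\kappa=\Big\lceil\frac1{\theta\varepsilon^2}\Big\rceil,\qquad n_i=2^{-i}n,$$

and take $\phi$ from (R2).

*Step 1: the iteration.* Start with the trivial partition and $X_0=V$. At the start of round $i$, the set $X_i$ is a union of current pieces with

$$|X_i|\le n_i,\qquad\partial X_i\le\varepsilon n_i.\tag{7}$$

Repartition $X_i$ by (R2). The boundaries of the new pieces sum to at most $3\varepsilon n_i$. Thus the union $D_i$ of the bad new pieces has $|D_i|\le12\varepsilon n_i/\eta_0=\theta n_{i+1}$.

Let $P^{(i)}$ average over all the pieces of the resulting partition of $V$, and put

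$$M=P^{(i)}(I-L_H/2)P^{(i)},\qquad v=M^{2\kappa}1_{D_i}.$$

The matrix $M$ is symmetric, stochastic and positive semidefinite. The function $v$ is non-negative and constant on pieces, with sum $|D_i|$. Also

$$\mathcal E_H(v)=2v'(I-M)v\le|D_i|/(2\kappa),$$

because $x^{4\kappa}(1-x)\le1/(4\kappa)$ on $[0,1]$.

The set $\{v>\theta\}$ has at most $|D_i|/\theta\le n_{i+1}$ vertices, so the edges that meet it have weight at most $2|D_i|/\theta$. The Cauchy–Schwarz inequality on these edges gives

$$\frac1\theta\int_\theta^{2\theta}\partial\{v>\xi\}\,\mathrm d\xi\le\frac1\theta\Big(\frac{2|D_i|}\theta\Big)^{1/2}\mathcal E_H(v)^{1/2}\le\frac{n_{i+1}}{(\theta\kappa)^{1/2}}\le\varepsilon n_{i+1}.$$

Hence $X_{i+1}=\{v>\xi\}$ satisfies (7) for some $\xi\in[\theta,2\theta]$. After at most $\nu$ rounds this set is empty and we stop. The cells are the good pieces of the final partition.

*Step 2: smooth functions have little mass on bad pieces.* Each final bad piece lies in $D_i^\circ=D_i\setminus X_{i+1}$, where $i$ is the last round in which it was formed. On $D_i^\circ$ we have $v\le2\theta$. Thus the symmetric non-negative matrix $1_{D_i^\circ}M^{2\kappa}1_{D_i^\circ}$ has row sums at most $2\theta$, and so $\|1_{D_i^\circ}M^\kappa\|_2^2\le2\theta$. Since $(1-x^\kappa)^2\le\kappa(1-x)$ on $[0,1]$,

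$$\|1_{D_i^\circ}f\|_2^2\le4\theta\|f\|_2^2+2\kappa f'(I-M)f.$$

All the pieces are $\phi$-expanders. By $L_H\le2I$ and (R1),

$$f'(I-M)f=\|f-P^{(i)}f\|_2^2+\tfrac12\mathcal E_H(P^{(i)}f)\le3\|f-P^{(i)}f\|_2^2+\mathcal E_H(f)\le13\phi^{-2}\mathcal E_H(f).$$

Summing over the rounds, and using (R1) on the good pieces, we obtain

$$\|f-Pf\|_2^2\le4\nu\theta\|f\|_2^2+30\nu\kappa\phi^{-2}\mathcal E_H(f).\tag{8}$$

*Step 3: from $\ell^2$ to $\ell^1$.* Take $W=480\nu\kappa\phi^{-2}\eta_0^{-2}\log n$. Let $g=R_{Wt}\delta_x$ and $f=\sqrt g$. Then $\|f\|_2=1$, and by (6) and lemma 1

$$\mathcal E_H(f)\le2t\,\mathcal E(f)\le\log(n)/(2W).$$

So (8) gives $\|f-Pf\|_2\le\eta_0/4$. The function $(Pf)^2$ lies in the range of $P$, whence

$$\|(I-P)g\|_1\le2\|f^2-(Pf)^2\|_1\le4\|f-Pf\|_2\le\eta_0.$$

As $x$ is arbitrary, this is the second part of (5). ∎

### 3.2. Nesting the cells

Let $\eta\in(0,1)$ be a small constant, depending only on $m$, to be fixed in Section 4. Put $J_0=\lceil\log_2(2n^3\omega/\eta)\rceil$ and $\eta_0=\eta/(50J_0)$. Take $W$ from proposition 1, and set

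$$B=W^2,\qquad t_j=B^j/\|L\|_* .$$

Let $J$ be the first index with $t_J\ge n^2/(\eta w_{\min})$. Since $\|L\|_*\le2nw_{\max}$, we have $1\le J\le J_0$. In particular $J,W,B\lesssim1$.

*Proposition 2.* There are families of cells at levels $1,\dots,J$, each cell at level $j+1$ being a union of cells at level $j$, whose projections satisfy

$$\|(I-R_{t_j})P_j\|_1\le\eta,\qquad\|(I-P_j)R_{Wt_j}\|_1\le\eta.\tag{9}$$

*Proof.* Apply proposition 1 separately at each $t_j$, and call the projections $P_j^0$. Let $A$ be a cell at level $j+1$. As $Wt_j\le t_{j+1}$, equations (3) and (5) give $\|(I-R_{Wt_j})1_A\|_1\le2\eta_0|A|$. Therefore

$$\|(I-P_j^0)1_A\|_1\le\|(I-P_j^0)R_{Wt_j}1_A\|_1+2\|(I-R_{Wt_j})1_A\|_1\le5\eta_0|A|.$$

Call a cell at level $j$ a *child* of $A$ if more than half of it lies in $A$. A cell with $a$ points inside $A$ and $b$ outside contributes $2ab/(a+b)\ge\min(a,b)$ to the left-hand side. An uncovered point of $A$ contributes 1. Thus $A$ differs from the union of its children in at most $5\eta_0|A|$ points.

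Put $\hat A=A$ at level 1. At higher levels let $\hat A$ be the union of the modified children of $A$. The modified cells are nested, and disjoint within each level. Let $e_j$ be the largest value of $\|1_A-1_{\hat A}\|_1/|A|$ at level $j$. Then

$$1+e_{j+1}\le(1+e_j)(1+5\eta_0),$$

so $e_j\le\eta/5$. Let $P_j$ be the projection of the modified family. By (4), the first norm in (9) is at most $(\eta_0+2e_j)/(1-e_j)\le\eta$. Also $\|(I-P_j)P_j^0\|_1\le2e_j$, so the second is at most $2\eta_0+2e_j\le\eta$. ∎

### 3.3. Lifting one coefficient at a time

Let the cells at level 0 be the single vertices. Put $P_0=I$, $P_{J+1}=0$ and $Q_j=P_j-P_{j+1}$. The $Q_j$ are mutually orthogonal projections with sum $I$. We choose an orthonormal basis of the range of $Q_j$ as follows.

(a) A cell $A$ at level $j$ with no parent contributes $\chi=|A|^{-1/2}1_A$.

(b) Among the children of each parent, repeatedly merge the two smallest sets $A$ and $A^*$, where $|A|\le|A^*|$. Each merger contributes the unit vector $\chi$ proportional to $1_A/|A|-1_{A^*}/|A^*|$.

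In both cases the *volume* of $\chi$ is $v=|A|$. Rule (b) produces unbalanced Haar functions on a Huffman tree. It is also a lifting step in the sense of Jansen *et al.* (2009): the sibling with the smallest integral is removed and is predicted from one neighbour, and their update weight (15) is $|A|/(|A|+|A^*|)$.

Enumerate these functions as $\chi_k$, with volumes $v_k$. We have $\|\chi_k\|_1\le2v_k^{1/2}$ and $\|\chi_k\|_\infty\le v_k^{-1/2}$, and hence

$$\|\chi_k\|_p\le2v_k^{1/p-1/2}.\tag{10}$$

*Lemma 2.* If $g=\sum c_k\chi_k$ involves only one level, then $\|g\|_p\asymp(\sum|c_k|^pv_k^{1-p/2})^{1/p}$ for $1\le p\le\infty$.

*Proof.* After $A$ and $A^*$ merge, every remaining set has size at least $|A^*|$. The set containing a given vertex therefore at least doubles in every two of its mergers. So each vertex lies in $O(\log n)$ of the supports at this level, and the upper bound on $\|g\|_p$ follows from (10).

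Hölder's inequality and (10) also give $|c_k|v_k^{1/p-1/2}\le2\|g1_{\operatorname{supp}\chi_k}\|_p$. The same overlap bound then gives the lower bound. ∎

## 4. Smoothing the lifted basis

### 4.1. A smooth projection at one scale

Put $r=4(m+1)$. Write $X\simeq Y$ if $\|X-Y\|_1\le C\eta$. This relation is preserved by multiplication on either side by matrices of bounded norm.

The estimates (9) hold in $\ell^1$ and can fail in $\ell^\infty$. However, if $X\simeq Y$ and $X-Y$ is *symmetric*, then $\|X-Y\|_*\le C\eta$. We arrange that every power series below is taken in a symmetric error of this kind.

*Proposition 3.* If $\eta$ is small enough, then for $1\le j\le J$ there is an orthogonal projection $\Pi_j$ with

$$\Pi_j=R_{t_j}^rY_j,\qquad I-\Pi_j=(I-R_{Wt_j})^r\tilde Y_j,\qquad\|Y_j\|_*+\|\tilde Y_j\|_*\le C,\tag{11}$$

$$\Pi_jP_j\simeq P_j,\qquad P_j\Pi_j\simeq\Pi_j.\tag{12}$$

*Proof.* Drop the index $j$. Put $G=R_t^r$ and

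$$F=\sum_{i=r}^{2r-1}\binom{2r-1}{i}R_{Wt}^i(I-R_{Wt})^{2r-1-i}.$$

This is the maximally flat polynomial filter of Daubechies (1992). It contains the factor $R_{Wt}^r$, and $I-F$ contains the factor $(I-R_{Wt})^r$. By (9), (2) and $W\ge1/\eta$,

$$GP\simeq P,\qquad PF\simeq F,\qquad GF\simeq F.$$

Define the symmetric matrices

$$Z=(I-F)(I-GPG)(I-F),\qquad\tilde P=I-Z,$$

and let $N=I-PG$. Then $I-GPG\simeq N$, $NF\simeq0$ and $NP\simeq0$. The last of these gives $N^2\simeq N$. It follows that

$$Z\simeq(I-F)N,\qquad Z^2\simeq(I-F)N^2\simeq Z,\qquad\tilde P\simeq PG+FN.$$

In particular $\tilde PP\simeq P$ and $P\tilde P\simeq\tilde P$.

The matrix $X=\tilde PZ=Z-Z^2$ is symmetric, so $\|X\|_*\le C\eta\le\frac18$. Since $(2\tilde P-I)^2=I-4X$, the matrix

$$\Pi=\tfrac12I+(\tilde P-\tfrac12I)(I-4X)^{-1/2}\tag{13}$$

is an orthogonal projection. The binomial series shows that $\Pi=\tilde P+XK$, where $K$ commutes with $\tilde P$ and $\|K\|_*\le C$. This proves (12). It also gives

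$$\Pi=\tilde P(I+ZK),\qquad I-\Pi=Z(I-\tilde PK).$$

Now $Z$ has the left factor $(I-R_{Wt})^r$. Also

$$\tilde P=F(2I-F)+G(I-F)PG(I-F)$$

has the left factor $R_t^r$, by (3). The remaining factors are bounded in $\|\cdot\|_*$, which proves (11). ∎

By the transpose of (11), every $\Pi_j$ fixes the constants. The smallest positive eigenvalue of $L$ is at least $w_{\min}/n^2$, so $R_{t_J}$ has norm at most $\eta$ on functions of mean 0. On those functions $\Pi_J$ is therefore a projection of norm at most $C\eta<1$. Hence $\Pi_J$ is exactly the projection onto the constants.

### 4.2. Combining the scales

Put $\Pi_0=I$, $\Pi_{J+1}=0$ and $\Delta_j=\Pi_j-\Pi_{j+1}$. We apply symmetric orthogonalization to $T=\sum_{j=0}^J\Delta_jQ_j$.

*Proposition 4.* If $\eta$ is small enough, then $U=T(T'T)^{-1/2}$ is well defined and orthogonal, and $\|UQ_j\|_*\le C$ for all $j$. The range of $UQ_J$ is the space of constants. For $j<J$ and integers $|a|\le m$,

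$$\|L^aUQ_j\|_*\lesssim t_j^{-a}.\tag{14}$$

*Proof.* For $i<j$, equations (11) and (2) give

$$\|(I-\Pi_i)\Pi_j\|_*\le C(Wt_i/t_j)^r\le CB^{-r(j-i)/2}.\tag{15}$$

The left-hand side vanishes if $i=0$ or $j=J+1$.

For $i<j$, the product $\Delta_i\Delta_j$ is a signed sum of four terms $(I-\Pi_\alpha)\Pi_\beta$, with $\alpha\in\{i,i+1\}$ and $\beta\in\{j,j+1\}$. A term with $\alpha=\beta$ is 0. In the others $\beta-\alpha\ge(j-i)/2$. Hence

$$\|\Delta_i\Delta_j\|_*\le CB^{-(m+1)|i-j|},\qquad i\ne j.$$

By (15) we also have $\Delta_j^2\simeq\Delta_j$. By (12), $\Pi_jQ_j\simeq Q_j$ and $Q_j\Pi_{j+1}\simeq0$. Thus $Q_j\Delta_j^2Q_j\simeq Q_j$, and the difference is symmetric.

Consider the submultiplicative norm

$$\|X\|_\sharp=\max_j\sum_iB^{m|i-j|}\|Q_iXQ_j\|_* .$$

We have shown that $\Gamma=T'T-I$ satisfies $\|\Gamma\|_\sharp\le C(\eta+B^{-1})\le C\eta$. Fix $\eta$ so that this is at most $\frac12$ and the earlier requirements hold. Then $\Omega=(I+\Gamma)^{-1/2}$ exists, $\|\Omega\|_\sharp\le C$, and $U=T\Omega$ is orthogonal. Moreover

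$$UQ_j=\sum_i\Delta_i(Q_i\Omega Q_j),\tag{16}$$

so $\|UQ_j\|_*\le C$.

For $i<J$ the matrix $\Delta_i$ annihilates constants, so $\Delta_i\Delta_J=0$. Thus $\Gamma$ and $\Omega$ commute with $Q_J$. By (16), $UQ_J$ maps into the constants and the other $UQ_j$ map into their orthogonal complement. Since $U$ is onto, the range of $UQ_J$ is the space of constants.

Finally, $\|LR_t\|_*\le2/t$ and $\|L^{-1}(I-R_t)\|_*\le2t$. For $1\le a\le m$ and $0\le i\le J$, equation (11) and the choice of $t_0$ therefore give

$$\|L^a\Pi_i\|_*\le Ct_i^{-a},\qquad\|L^{-a}(I-\Pi_i)\|_*\le C(Wt_i)^a.$$

Hence $\|L^a\Delta_i\|_*\lesssim t_i^{-a}$ for $|a|\le m$ and $i<J$. Substitute this in (16), and use $t_i^{-a}\le B^{m|i-j|}t_j^{-a}$, to obtain (14). ∎

## 5. Properties of the transform

### 5.1. Sparsity

Define $\psi_k=U\chi_k$. Level $J$ contributes one function, which we take to be $\psi_0=n^{-1/2}1_V$. If $\chi_k$ belongs to level $j<J$, give $\psi_k$ the *scale* $h_k=t_j^{1/2}$. Write $d_k=\psi_k'f$ and

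$$\|d\|_{b^s_p}=\Big(\sum_{k\ge1}h_k^{-sp}|d_k|^p\|\psi_k\|_p^p\Big)^{1/p}.$$

*Theorem 1.* Fix $m\ge1$. On every finite connected weighted graph, the orthonormal basis $\psi_0,\dots,\psi_{n-1}$ has the following properties for all $1\le p,q\le\infty$.

(a) For $k\ge1$ we have $C^{-1}v_k^{1/p-1/2}\le\|\psi_k\|_p\le Cv_k^{1/p-1/2}$. The orthogonal projection onto the wavelets of any one scale has norm at most $C$ on $\ell^p$.

(b) For $0<s<2m$ we have $\|f\|_{s,p,q}\asymp\|d\|_{b^s_p}$.

(c) For $a=0,1,\dots,m$ we have $\|L^a(f-\bar f)\|_p\asymp\|d\|_{b^{2a}_p}$.

*Proof.* The upper bound on $\|\psi_k\|_p$ follows from (10) and proposition 4. The lower bound follows from it by Hölder's inequality, since $\|\psi_k\|_2=1$. The projection onto level $j$ is $\Psi_j=(UQ_j)(UQ_j)'$. This proves (a).

The maps $UQ_j$ and $Q_jU'$ are mutually inverse between the ranges of $Q_j$ and $\Psi_j$, and both are bounded. Lemma 2 and $J\lesssim1$ then give

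$$\|d\|_{b^s_p}\asymp\max_{j<J}t_j^{-s/2}\|\Psi_jf\|_p\asymp\sum_{j<J}t_j^{-s/2}\|\Psi_jf\|_p.\tag{17}$$

By (14), $\|L^a\Psi_j\|_*=\|\Psi_jL^a\|_*\lesssim t_j^{-a}$ for $|a|\le m$. Since $I-R_t=tLR_t$,

$$\|(I-R_t)^m\Psi_jf\|_p\lesssim\min\{1,(t/t_j)^m\}\|\Psi_jf\|_p.$$

Integration yields $\|\Psi_jf\|_{s,p,q}\lesssim t_j^{-s/2}\|\Psi_jf\|_p$. Summing over $j$ gives $\|f\|_{s,p,q}\lesssim\|d\|_{b^s_p}$.

For the converse we use the identity

$$\Psi_jf=\Psi_j(I+t^{-1}L^{-1})^m(I-R_t)^mf .$$

It gives $\|\Psi_jf\|_p\lesssim\|(I-R_t)^mf\|_p$ for $t\in[t_j,2t_j]$. Hence $t_j^{-s/2}\|\Psi_jf\|_p\lesssim\|f\|_{s,p,q}$, which proves (b).

Part (c) follows from (17) and the two bounds

$$\|L^a\Psi_jf\|_p\lesssim t_j^{-a}\|\Psi_jf\|_p,\qquad\|\Psi_jf\|_p\lesssim t_j^a\|L^a(f-\bar f)\|_p.\qquad∎$$

*Remark 1.* Each wavelet carries two numbers. The scale $h_k$ governs its frequency, and the volume $v_k$ governs its spread. On a grid either determines the other, but on a general graph both are needed. The index $q$ does not appear on the right of (b) because its effect is only logarithmic.

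### 5.2. Computation

*Theorem 2.* Fix $m$, and suppose that $\omega$ is bounded by a fixed power of $n$. A randomized algorithm finds, with high probability, cells defining a basis as in theorem 1 in $|E|\log^{O(1)}n$ arithmetic operations. For $0<\epsilon<\frac12$, the transform and its inverse can then be applied with relative $\ell^2$-error $\epsilon$ in $|E|\log^{O(1)}(n/\epsilon)$ expected operations.

*Proof.* Take a copy of the graph with its weights multiplied by $t$, and attach a new vertex to each old one by an edge of weight 1. The Schur complement onto the new vertices is $I-R_t$. So (R3) supplies a sparse graph $H$ satisfying (6).

Each round in proposition 1 then needs one use of (R2), $2\kappa$ multiplications by $M$, and a sweep over the sorted values of $v$. The numbers $J$, $\nu$, $\kappa$ and $1/\varepsilon$ are polylogarithmic. Nesting and merging need only counting and sorting. The transform in the basis $\chi_k$ takes $O(n)$ operations.

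It remains to apply $U$ or $U'$. We have $\|4X\|_2\le\frac12$ in (13), and $\|\Gamma\|_2\le\|\Gamma\|_\sharp\le\frac12$ by the Schur test on blocks. Both binomial series can therefore be cut off after $O\{\log(n/\epsilon)\}$ terms. This leaves polylogarithmically many applications of the $P_j$ and of resolvents. The series are in contractions, so errors in these applications grow at most polynomially in $n/\epsilon$. Use (R4) with accuracy a sufficiently high fixed power of $\epsilon/n$. ∎

### 5.3. Some loss is necessary

*Proposition 5.* For no constant $K$ does every hypercube have an orthonormal basis, with $\psi_0$ constant, and scales $h_k$ such that theorem 1(b) holds within a factor $K$ for both $(s,p,q)=(1,2,2)$ and $(\frac12,1,1)$.

*Proof.* Suppose otherwise, and let constants in this proof depend also on $K$. On $\{0,1\}^D$ the smallest positive eigenvalue is 2, with multiplicity $D$. By the first equivalence and the min–max principle, there are $D$ wavelets with $C^{-1}\le h_k\le C$ and $\mathcal E(\psi_k)\le C$.

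For each of them, the projection $g$ onto polynomials of a suitable bounded degree has $\|g\|_2^2\ge\frac12$. The inequality of Bonami (1970) gives $\|g\|_4\le Cn^{-1/4}$. Hence

$$\tfrac12\le\|\psi_k\|_{4/3}\|g\|_4\le C\|\psi_k\|_1^{1/2}n^{-1/4},$$

so $\|\psi_k\|_1\ge\sqrt n/C$.

Let $f$ be the sum of these $D$ wavelets. Then $\|d\|_{b_1^{1/2}}\ge D\sqrt n/C$. However, $\|f\|_2^2=D$ and $\mathcal E(f)\le CD$, so

$$\|(I-R_t)^mf\|_1\le C\sqrt{nD}\,\min(1,\sqrt t).$$

Thus $\|f\|_{1/2,1,1}\le C\sqrt{nD}$, which is a contradiction for large $D$. ∎

## 6. Shrinkage

### 6.1. Near minimaxity of thresholding

In model (1), keep the coefficient $\psi_0'y$ and soft threshold all the others at $\sigma\tau$, where $\tau=\sqrt{6\log n}$. Let $\hat f$ be the inverse transform of the result.

For $\rho>0$ and $1\le p,q\le\infty$, let $\Theta$ be either

$$\{f:\|f\|_{s,p,q}\le\rho\},\quad0<s<2m,\qquad\text{or}\qquad\{f:\|L^af\|_p\le\rho\},\quad a\in\{1,\dots,m\}.\tag{18}$$

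In the second case put $s=2a$. The minimax risk is

$$\mathcal R_\pi(\Theta)=\inf_{\tilde f}\sup_{f\in\Theta}\mathbb E\|\tilde f-f\|_\pi^2,$$

where the infimum is over all estimators.

*Theorem 3.* On every finite connected weighted graph, for every class (18), every $\sigma>0$ and every $1\le\pi\le\infty$,

$$\sup_{f\in\Theta}\mathbb E\|\hat f-f\|_\pi^2\lesssim\mathcal R_\pi(\Theta).$$

The estimator does not depend on $s$, $p$, $q$, $\rho$ or $\pi$. Moreover

$$\mathcal R_2(\Theta)\asymp\sigma^2+\sup_{f\in\Theta}\sum_{k\ge1}\min(d_k^2,\sigma^2).\tag{19}$$

*Proof.* Given theorem 1, we can follow Donoho *et al.* (1995). For a coefficient vector $c$ put

$$[c]=\Big(\sum_{k\ge0}|c_k|^\pi\|\psi_k\|_\pi^\pi\Big)^{1/\pi}.$$

By theorem 1(c) with $a=0$, we have $[c]\asymp\|\sum c_k\psi_k\|_\pi$. Fix $f\in\Theta$. Set $b_0=\sigma$, and $b_k=\min(|d_k|,\sigma)$ for $k\ge1$.

By theorem 1 there is a number $K$, with $1\le K\lesssim1$, such that all the functions with coefficients $c_k=\pm b_k/K$ lie in $\Theta$. Choose the signs independently and uniformly. As $b_k/K\le\sigma$, any rule mistakes each sign with probability at least $P\{N(0,1)>1\}>\frac17$. So any estimator has $\mathbb E|\tilde c_k-c_k|\ge b_k/(7K)$. Jensen's inequality gives

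$$\mathcal R_\pi(\Theta)\gtrsim[b]^2.$$

The variables $z_k=\psi_k'z$ are standard normal. The thresholded coefficients satisfy

$$|\hat d_k-d_k|\le2\tau b_k+\sigma(|z_k|-\tau)_+ .$$

We have $\mathbb E(|z_k|-\tau)_+^2\le\exp(-\tau^2/2)=n^{-3}$ and $\|\psi_k\|_\pi\le n^{1/\pi}$. Thus the vector of second terms has expected squared norm at most $\sigma^2n^{2/\pi-1}=\sigma^2\|\psi_0\|_\pi^2\le[b]^2$. Hence

$$\mathbb E\|\hat f-f\|_\pi^2\lesssim[b]^2.$$

Taking suprema over $f$ proves both assertions. ∎

### 6.2. The minimax risk of a graph

Let $u_i$ be orthonormal eigenvectors of $L$ with eigenvalues $\lambda_i$. Define

$$N(\lambda,S)=\sum_{\lambda_i\le\lambda}\ \sum_{x\in S}u_i(x)^2.$$

This is the analogue of the time–bandwidth product. It counts the degrees of freedom that frequencies up to $\lambda$ have inside $S$.

*Theorem 4.* On every finite connected weighted graph, for every class (18) with $1\le p\le2$ and every $\sigma>0$,

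$$\mathcal R_2(\Theta)\asymp\sigma^2+\sup_{\lambda>0,\ \emptyset\ne S\subset V}\min\{\sigma^2N(\lambda,S),\ \rho^2\lambda^{-s}|S|^{1-2/p}\}.\tag{20}$$

*Proof.* We use (19), and the case $\mathcal E(f)\asymp\sum_{k\ge1}h_k^{-2}d_k^2$ of theorem 1(b).

*Upper bound.* Let $f\in\Theta$. Divide the wavelets into $O(\ell^2)$ groups, each with a common scale $h$ and with volumes in a range $[v,2v)$. Within a group, order the magnitudes of the coefficients as $d_{(1)}\ge d_{(2)}\ge\cdots$. The group contributes at most

$$(1+\log n)\max_M\min(Md_{(M)}^2,M\sigma^2)$$

to (19). Fix $M$. Theorem 1 gives

$$Md_{(M)}^2\lesssim\rho^2h^{2s}(Mv)^{1-2/p}.\tag{21}$$

Consider the $M$ wavelets with the largest coefficients. Let $S$ be the union of their sets $\{x:|\psi_k(x)|>1/(16\|\psi_k\|_1)\}$. Then $|S|\le CMv$ and $\|\psi_k1_{V\setminus S}\|_2\le\frac14$.

Let $\Phi_\lambda$ be the spectral projection of $L$ onto $[0,\lambda]$. Since $\mathcal E(\psi_k)\lesssim h^{-2}$, there is a $\lambda\lesssim h^{-2}$ with $\|(I-\Phi_\lambda)\psi_k\|_2\le\frac14$ for all these $k$. Therefore $\|\Phi_\lambda1_S\psi_k\|_2\ge\frac12$. Now $N(\lambda,S)$ is the squared Frobenius norm of $\Phi_\lambda1_S$, so $N(\lambda,S)\ge M/4$.

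Since $p\le2$, the right-hand side of (21) is $\lesssim\rho^2\lambda^{-s}|S|^{1-2/p}$. This proves the upper bound.

*Lower bound.* Fix $\lambda$ and $S$, and write $N=N(\lambda,S)$ and $v=|S|/N$. Because $\mathcal R_2(\Theta)\gtrsim\sigma^2$, we may assume that $N\ge8\mathrm e^2$. We find many coarse wavelets of small volume by testing against heat kernels. Arora *et al.* (2015) used random walks in a similar way to find small sets with small boundary.

Let $g_x=\exp(-L/\lambda)\delta_x$. This is a probability vector, and $\sum_{x\in S}\|g_x\|_2^2\ge\mathrm e^{-2}N$. Hence the set $S_1=\{x\in S:\|g_x\|_2^2\ge1/(2\mathrm e^2v)\}$ satisfies

$$\sum_{x\in S_1}\|g_x\|_2^2\ge N/(2\mathrm e^2).$$

Under the probability weights $\exp(-2\lambda_i/\lambda)u_i(x)^2/\|g_x\|_2^2$, the mean of $\exp(2\lambda_i/\lambda)$ is $\|g_x\|_2^{-2}\le n$. Jensen's inequality gives

$$\mathcal E(g_x)\le\tfrac12\lambda\log(n)\|g_x\|_2^2 .$$

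Fix $x\in S_1$, let $c_k=\psi_k'g_x$, and let $K\ge1$. The last bound shows that

$$\sum_{k\ge1:\ h_k^{-2}>K\lambda}c_k^2\lesssim K^{-1}\|g_x\|_2^2.$$

By theorem 1, $|c_k|\le\|\psi_k\|_\infty\le Cv_k^{-1/2}$ and $\sum_{k\ge1}|c_k|v_k^{1/2}\lesssim1$. So also

$$\sum_{k\ge1:\ v_k>Kv}c_k^2\lesssim(Kv)^{-1}\lesssim K^{-1}\|g_x\|_2^2.$$

Choose $K\lesssim1$ so that each sum is at most $\|g_x\|_2^2/4$. Let $\mathcal K$ consist of 0 and the indices that occur in neither sum. This set does not depend on $x$. As the heat kernel is a contraction,

$$|\mathcal K|\ge\sum_{k\in\mathcal K}\sum_{x\in V}(\psi_k'g_x)^2\ge\frac12\sum_{x\in S_1}\|g_x\|_2^2\ge\frac N{4\mathrm e^2}.$$

Select $M=\lceil N/(8\mathrm e^2)\rceil$ non-zero indices in $\mathcal K$, and note that $Mv\le|S|$. Give each of them the coefficient $\gamma>0$. Since $p\le2$, the seminorm of the resulting function is $\lesssim\lambda^{s/2}M^{1/p}v^{1/p-1/2}\gamma$. The function therefore lies in $\Theta$ for some $\gamma$ with

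$$M\gamma^2\gtrsim\rho^2\lambda^{-s}(Mv)^{1-2/p}\ge\rho^2\lambda^{-s}|S|^{1-2/p}.$$

By (19), $\mathcal R_2(\Theta)\gtrsim\min(M\gamma^2,M\sigma^2)$. This completes the proof. ∎

## 7. Examples

### 7.1. Graphs with symmetry

Suppose that the graph is vertex transitive, and let $N(\lambda)$ count its eigenvalues up to $\lambda$. Then $N(\lambda,S)=N(\lambda)|S|/n$, so the spectrum alone determines (20).

As a check, take a discrete torus of fixed dimension $D$, with $\sigma=1$ and the natural radius $\rho=n^{1/p-s/D}$. Put $M=N(\lambda)$, which is of order $n\lambda^{D/2}$ across the non-zero spectrum, and $\alpha=|S|/n$. The minimum in (20) is of order

$$\min(\alpha M,\ nM^{-2s/D}\alpha^{1-2/p}).$$

If $s/D\ge1/p-\frac12$, the worst case is $\alpha=1$. We recover the classical mean squared error $n^{-2s/(2s+D)}$, up to logarithmic factors.

### 7.2. Trend filtering classes

Graph trend filtering of odd order $2a-1$ penalizes $\|L^af\|_1$ (Wang *et al.*, 2016). On any connected graph, the minimax total squared error over $\|L^af\|_1\le\rho$ is

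$$\asymp\sigma^2+\sup_{\lambda,S}\min\Big\{\sigma^2N(\lambda,S),\ \frac{\rho^2}{\lambda^{2a}|S|}\Big\}.$$

The estimator $\hat f$ attains this, up to logarithmic factors, without knowing $\rho$ or which $a\le m$ applies. The maximizing pair $(\lambda,S)$ identifies the frequency and the region in which estimation is hardest.

## 8. Conclusions and future possibilities

Up to logarithmic factors, the description of Besov smoothness by wavelet coefficients and the adaptive optimality of thresholding hold on every finite connected graph. For a suitable basis, the sequence norm proposed by Jansen *et al.* (2009) measures the smoothness defined by the Laplacian.

There are limits to what has been proved. The basis is a smoothed lifting scheme with specially chosen neighbours, and the theorems do not cover the spanning tree or Voronoi algorithms of Jansen *et al.* (2009). The exponents of the logarithms are large and grow with $m$, so the bounds settle rates but give no useful numerical guarantee at ordinary sample sizes. Proposition 5 shows that some growth in theorem 1(b) is unavoidable, but its true order is open.

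Formula (20) is restricted to $p\le2$, although (19) holds for every $p$. Finally, total variation along edges is not among the seminorms that we have treated. It would be interesting to know on which graphs a single basis serves for both kinds of smoothness.
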